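# Accuracy Requirements in Learning Tree Size for Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching policies that imitate local scores can be exponentially worse than their experts, and a proposed remedy is to learn tree size itself. We determine how accurately it must be learned. Consider a mixed-integer linear program with $n$ binary variables whose smallest branch-and-bound tree has $L$ leaves. Suppose that the size of the smallest subtree below every node is known within a factor $1+\varepsilon$. If only fractional variables may be selected, then branching greedily on these estimates can produce exponentially large trees for every fixed $\varepsilon>0$, even when $L$ is constant. If every unfixed variable may be selected, the worst case drops to $n^{(1+o(1))\log L/\log(1/\varepsilon)}$ for fixed $\varepsilon<1$, and becomes exponential again at $\varepsilon=1$. Lookahead helps only slightly. Over a wide range of parameters, the best algorithm that queries linear programming relaxations and estimates needs $n^{(1+o(1))\log L/(\log\log L+\log(1/\varepsilon))}$ queries. In this model, inverse polynomial error is necessary and sufficient for a polynomial guarantee.

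## 1 Introduction

Branch-and-bound (B&B) solves a mixed-integer linear program (MILP) by building a tree of linear programming (LP) relaxations. The size of this tree depends on the variable selected at each node. There is an ideal score for that decision: the total size of the smallest trees that solve the two children. A solver that knew this score exactly would build a smallest tree. The score is hard to compute [9], so solvers use substitutes such as strong branching.

### 1.1 Learning tree size

Cheng and Basu [4] show that learning these substitutes is fragile. A policy can match strong branching scores to any prescribed additive accuracy and still build an exponentially larger tree. They recommend training against tree size instead. Several reinforcement learning methods take this route [8, 14, 17]. Some predict subtree sizes and select the variable with the smallest prediction [8, 17], and one combines such predictions with Monte Carlo tree search [18].

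Changing the target removes the bias of the expert, but the predictions are still inexact. The stability question of [4] therefore applies to the remedy as well:

*If a model predicts the optimal subtree size at every node with small relative error, does it lead to a small tree?*

An error of $1+\varepsilon$ can be paid at each of $n$ levels, which gives the elementary bound $(1+\varepsilon)^nL$. Whether errors really compound in this way turns out to depend on the convention of branching only on fractional variables.

### 1.2 Our contributions

We prove matching upper and lower bounds in three settings, listed in Table 1.

**Table 1.** Worst case cost when the smallest tree has at most $L$ leaves. The middle column holds, for example, when $\sqrt n\le L=o(n)$.

| Use of the estimates | Cost for fixed $\varepsilon$ | Polynomial in $n$ and $L$ exactly when |
|---|---|---|
| Greedy, fractional variables only (Theorem 3.3) | $(1+\varepsilon)^{(1+o(1))n}$ leaves if $\varepsilon\le1$ | $\varepsilon=O(\log n/n)$ |
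| Greedy, all unfixed variables (Theorems 3.1 and 3.2) | $n^{(1+o(1))\log L/\log(1/\varepsilon)}$ leaves if $\varepsilon<1$, and $2^n$ otherwise | $\varepsilon\le n^{-\Omega(1)}$ |
| Best query algorithm (Theorem 4.1) | $n^{(1+o(1))\log L/\log\log L}$ queries | $\varepsilon\le n^{-\Omega(1)}$ |

For *greedy branching*, the elementary bound is essentially attained under the usual restriction to fractional variables. Lifting the restriction changes the worst case from exponential to quasi-polynomial for every fixed error factor below $2$.

For *lookahead and planning*, we give an algorithm that improves on the greedy exponent, and we show that its exponent is optimal, including the leading constant. The lower bound is unconditional and concerns algorithms that access the instance through node queries. For algorithms that read the whole instance we prove a weaker, conditional statement: accurate estimates do not yield a tree within a polynomial factor of the minimum (Theorem 4.3).

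**Organization.** Section 1.3 reviews earlier work and Section 2 sets up the model. Sections 3 and 4 state the results on greedy branching and on planning. Section 5 contains the proofs, and Section 6 discusses consequences.

### 1.3 Related work

**Learning and approximate values.** The closest work is [4], whose branching results concern errors relative to strong branching. Etheve et al. [8] show that, under depth-first search, exact minimization of every subtree minimizes the whole tree. Dey et al. [5] compute optimal trees and suggest learning from them. Bounds on the loss from acting greedily on approximate values are classical for Markov decision processes [16], and $(1+\varepsilon)^nL$ is their analogue here. We know of no earlier improvement of this bound for B&B, and of no earlier lower bound for accurate estimates of optimal subtree size.

**Fractional branching and monotonicity.** Dey et al. [5] show that the restriction to fractional variables can increase the minimum tree size exponentially. Shah et al. [15] show that rules obeying it can build larger trees on tighter relaxations. Theorem 3.3 identifies a different cost, since its instances have tiny restricted trees at every node visited. Its mechanism resembles the procrastination examples of Kleinberg and Oren [12] for paths, where monotone distances to the goal are also known to limit the loss [10].

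**Finding small trees.** Without any estimates, the recursion of Ehrenfeucht and Haussler [7] and Beame and Pitassi [3] finds a tree in $n^{O(\log L)}$ steps. Gläser and Pfetsch [9] prove hardness of estimating and of finding small B&B trees. We study the gap between these two tasks. The instance for Theorem 3.2 has fixed branching gains, as in the model of Le Bodic and Nemhauser [13]. Our query lower bound uses the hidden set method from submodular optimization [11, 19]. Theorem 4.3 follows [1, 2] in reducing from minimum monotone satisfying assignment, and its new step is a simulation of the estimator.

## 2 Preliminaries

### 2.1 Branch-and-Bound Trees

An instance $I$ is a maximization MILP with $n$ binary variables, possibly some continuous variables, and a bounded LP relaxation. Its optimal value is $\mathrm{OPT}$, which is $-\infty$ if $I$ is infeasible.

A *node* $N$ is a partial assignment to the binary variables, and $z(N)$ is its LP value, again $-\infty$ if the LP is infeasible. The node is *closed* if $z(N)\le \mathrm{OPT}$ and *open* otherwise. Every extension of a closed node is closed. Branching on variable $j$ creates the children $N^{j,0}$ and $N^{j,1}$. A *tree* $\mathcal T$ has open internal nodes and closed leaves. We write $|\mathcal T|$ for its number of leaves, so it has $2|\mathcal T|-1$ nodes.

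We compare two conventions for the set $\mathcal A(N)$ of branching candidates.

- Under **unrestricted branching**, $\mathcal A(N)$ contains all unfixed binary variables.
- Under **fractional branching**, it contains those that are fractional in a designated optimal LP solution at $N$.

In either convention, $L(N)$ denotes the minimum number of leaves of a tree rooted at $N$, and $L(I)$ is its value at the root. This function is determined by $L(N)=1$ at closed nodes and

$$
L(N)=\min_{j\in\mathcal A(N)}Q(N,j),\qquad Q(N,j)=L(N^{j,0})+L(N^{j,1}) \tag{1}
$$

at open nodes. The following standard fact holds for the first convention only.

**Lemma 2.1 (Monotonicity).** *Under unrestricted branching, $L(N')\le L(N)$ whenever $N'$ extends $N$.*

Indeed, take a smallest tree for $N$ and add the fixings of $N'$ throughout. Replace each branching on a variable fixed in $N'$ by its consistent child, and stop at closed nodes.

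### 2.2 Estimators and Greedy Policies

**Definition 2.2.** An *$\varepsilon$-estimator* is a function $\widehat L$ with $L(N)\le\widehat L(N)\le(1+\varepsilon)L(N)$ at every node. A *greedy tree* for $\widehat L$ branches at each open node $N$ on a candidate minimizing $\widehat L(N^{j,0})+\widehat L(N^{j,1})$. A tree is *$\varepsilon$-admissible* if each of its branchings satisfies $Q(N,j)\le(1+\varepsilon)L(N)$.

After rescaling, a two-sided error factor $\lambda$ corresponds to $1+\varepsilon=\lambda^2$. The next lemma lets us work with admissible trees and shows that tie-breaking is inessential.

**Lemma 2.3.** *Every greedy tree of an $\varepsilon$-estimator is $\varepsilon$-admissible. Conversely, every $\varepsilon$-admissible tree is a greedy tree of some $\varepsilon$-estimator, and for each $\varepsilon'>\varepsilon$ it is the only greedy tree of some $\varepsilon'$-estimator.*

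**Standing assumptions.** Branching is unrestricted unless stated otherwise, and logarithms are natural. The definition of a closed node assumes that an optimal incumbent is available, so we measure the effort of proving optimality. For a branching policy run with best bound node selection, this assumption matters only at nodes with $z(N)=\mathrm{OPT}$. Our constructions are infeasible MILPs of polynomial encoding length, and Remark 5.1 converts them into feasible ones.

## 3 Greedy Branching

### 3.1 Stability under Unrestricted Branching

By monotonicity, a branching can at worst create two copies of the current problem. If it is nearly optimal and one child is as hard as the parent, then the other child must be much easier. The following theorem quantifies this.

**Theorem 3.1 (Stability of tree size estimates).** *Let $\mathcal T$ be any tree for $I$. If $\mathcal T$ branches on $j$ at $N$, put $\varepsilon_N=Q(N,j)/L(N)-1$. For every $p\ge1$,*

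$$
|\mathcal T|\le L(I)^p\,\max_P\prod_{N\in P}\bigl(1+\varepsilon_N^{\,p}\bigr),
$$

*where $P$ ranges over the sets of internal nodes of root-to-leaf paths. In particular, if $0<\varepsilon<1$ and $\mathcal T$ is $\varepsilon$-admissible, then*

$$
|\mathcal T|\le e\,L(I)^{\max\{1,\ \log n/\log(1/\varepsilon)\}}.
$$

For example, $\varepsilon=n^{-1/2}$ gives at most $eL(I)^2$ leaves, whereas the elementary bound is about $e^{\sqrt n}L(I)$. Taking $p=1$ shows that at most $k$ arbitrary mistakes on each path cost a factor of at most $2^k$. This complements the $2^{\Omega(k)}$ lower bound for deviations from strong branching in [4].

Both the exponent and the condition $\varepsilon<1$ are best possible.

**Theorem 3.2 (Tightness).**

1. *Let $0<\varepsilon<1$, let $2\le L\le n/2$ be integers, and suppose $r=\lfloor\log((1-\varepsilon)L)/\log(1/\varepsilon)\rfloor\ge1$. Some instance with $n$ binary variables and $L(I)=L$ has an $\varepsilon$-admissible tree with at least $\lfloor n/(2r)\rfloor^r$ leaves.*
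2. *For every $n$, some instance with $n$ binary variables and $L(I)=2$ has a $1$-admissible tree with $2^n$ leaves.*

For fixed $\varepsilon$ and $L\to\infty$, the first bound is $L^{(1-o(1))\log n/\log(1/\varepsilon)}$. In these instances every unfixed binary variable is fractional at every open node. The large trees are therefore not caused by the additional candidates. Both theorems are proved in Section 5.1.

### 3.2 Instability under Fractional Branching

Under fractional branching, a useful variable can become integral in the LP solution and leave the candidate set. A child can then be harder than its parent. In the next theorem, $L(\cdot)$ and admissibility both refer to fractional branching.

**Theorem 3.3 (Exponential growth from small relative error).** *Under fractional branching, every $\varepsilon$-admissible tree has at most $(1+\varepsilon)^nL(I)$ leaves. Conversely, let $0<\varepsilon\le1$ and let $L,n$ be integers with $2/\varepsilon<L\le n$. Some instance with $n$ binary variables and $L(I)=L$ has an $\varepsilon$-admissible tree $\mathcal T$ with*

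$$
|\mathcal T|\ge L\left(1+\varepsilon-\frac2L\right)^{n-L+1},
$$

*although $L(N)<2L$ at every node of $\mathcal T$. The LP optimum is unique at every open node reachable by fractional branching.*

With $L=\lceil4/\varepsilon\rceil$, the tree has at least $(1+\varepsilon/2)^{n-4/\varepsilon}$ leaves, yet each of its nodes could be finished with $O(1/\varepsilon)$ leaves. With $\varepsilon$ fixed and $L=\lceil\sqrt n\rceil$, it has at least $(1+\varepsilon)^{n-O(\sqrt n)}$ leaves. With $L=\lceil n/2\rceil$, the theorem shows that a polynomial guarantee requires $\varepsilon=O(\log n/n)$. The proof is in Section 5.1.3.

## 4 Lookahead and Planning

### 4.1 The Optimal Use of an Estimator

An algorithm need not use its estimates greedily. We allow it to *query* any node $N$, whether or not that node ends up in its tree. The answer states whether $N$ is closed, and gives $\widehat L(N)$, the value $z(N)$, and an optimal LP solution if one exists. The algorithm *finishes* once the queried nodes include all nodes of a tree for $I$. This model covers strong branching, probing, rollouts, restarts, and tree search guided by $\widehat L$. It does not let the algorithm read the constraint matrix.

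Let $C(n,L,\varepsilon)$ be the least number of queries within which some randomized algorithm finishes with probability at least $1/2$. The guarantee must hold for every instance with $n$ binary variables and $L(I)\le L$, and for every $\varepsilon$-estimator. With exact values, greedy branching gives $C(n,L,0)=O(nL)$.

**Theorem 4.1 (Query complexity).** *Let $n\to\infty$, with $n^{\Omega(1)}\le L\le\exp(n^{o(1)})$ and $n^{-o(1)}\le\varepsilon\le O(1)$. Then*

$$
C(n,L,\varepsilon)=n^{(1+o(1))\frac{\log L}{\log\log L+\log(1/\varepsilon)}}.
$$

*The upper bound is attained by a deterministic algorithm. The lower bound holds on instances for which the two branching conventions coincide.*

Lookahead thus removes the threshold at $\varepsilon=1$. It also makes all constant accuracies equivalent to first order: estimates within one percent and estimates within a factor of one hundred give the same exponent.

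**Corollary 4.2.** *For $\varepsilon=\varepsilon(n)>0$, the quantity $C(n,L,\varepsilon)$ is bounded by a polynomial in $n$ and $L$ if and only if $\varepsilon\le n^{-\Omega(1)}$.*

Sufficiency follows from Theorem 3.1, because greedy branching makes at most $2n$ queries per internal node. If the condition fails, then $\min\{\varepsilon,1\}=n^{-o(1)}$ along a subsequence, and Theorem 4.1 with $L=n$ gives a superpolynomial lower bound.

### 4.2 Algorithms that Read the Instance

With exact values of $L(\cdot)$, a minimum tree can be built in time polynomial in $L(I)$ and the encoding length $\langle I\rangle$. With any fixed relative error, even a rough approximation is unlikely to be possible.

**Theorem 4.3 (Estimating sizes does not suffice for finding trees).** *Fix $\varepsilon>0$ and $c\ge1$. Suppose that a deterministic algorithm, given $I$, its optimal value, and access to any $\varepsilon$-estimator, outputs a tree with at most $\langle I\rangle^cL(I)$ leaves in time quasi-polynomial in $\langle I\rangle+L(I)$. Then every problem in NP can be solved in quasi-polynomial time.*

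Theorems 4.1 and 4.3 are proved in Section 5.2.

## 5 Proofs of the Main Results

**Remark 5.1 (Feasible versions).** Suppose an infeasible instance has the nonempty relaxation $P=\{v:Av\le b\}$. Replace the constraints by $Av\le\theta b$ with a continuous variable $\theta\in[0,1]$. Add $M\theta$ to the objective, where $M$ makes the objective positive on $P\times\{1\}$. The new LP points are $(\theta v,\theta)$ with $v\in P$. If $\theta>0$ and $\theta v$ satisfies the fixings of a node, then so does $v$. Hence the origin is the only mixed-integer solution. The open nodes are unchanged, and their LP optima are the old ones with $\theta=1$.

### 5.1 Proofs for Greedy Branching

#### 5.1.1 Proofs of Lemma 2.3 and Theorem 3.1

*Proof of Lemma 2.3.* If $j$ is a greedy choice at $N$ and $j^*$ is optimal, then

$$
Q(N,j)\le \sum_b\widehat L(N^{j,b})\le\sum_b\widehat L(N^{j^*,b})\le(1+\varepsilon)L(N).
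$$

Conversely, let $\mathcal T$ be $\varepsilon$-admissible and let $\varepsilon'\ge\varepsilon$. Put $\widehat L=L$ on the nodes of $\mathcal T$ and $\widehat L=(1+\varepsilon')L$ elsewhere. Suppose $\mathcal T$ branches on $j$ at $N$. The nodes of $\mathcal T$ that properly extend $N$ are its descendants, so they all fix variable $j$. The children for any other candidate therefore lie outside $\mathcal T$, and that candidate scores at least $(1+\varepsilon')L(N)$. The score of $j$ is at most $(1+\varepsilon)L(N)$. ∎

*Proof of Theorem 3.1.* Let the children of an internal node $N$ have optimal sizes $aL(N)$ and $bL(N)$. Then $a+b=1+\varepsilon_N$, and Lemma 2.1 gives $a,b\le1$. The convex function $a^p+(1+\varepsilon_N-a)^p$ is maximized on $[\varepsilon_N,1]$ at the endpoints, so

$$
a^p+b^p\le1+\varepsilon_N^{\,p}.
$$

Let $W(N)$ be the largest product in the statement over paths starting at $N$. We claim that the subtree at $N$ has at most $W(N)L(N)^p$ leaves. This holds at a leaf. If it holds at both children, the subtree has at most

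$$
\frac{W(N)}{1+\varepsilon_N^{\,p}}\,(a^p+b^p)\,L(N)^p\le W(N)L(N)^p
$$

leaves, which proves the claim. For the second bound, take $p=\max\{1,\log n/\log(1/\varepsilon)\}$. Then $\varepsilon_N^{\,p}\le1/n$, and a path has at most $n$ internal nodes. ∎

#### 5.1.2 Proof of Theorem 3.2

Take binary variables $y_1,\dots,y_{L-1}$ and $x_1,\dots,x_{n-L+1}$, continuous variables $u_j\in[0,1]$, and integer weights $0\le w_j\le L$ to be chosen. With $\delta=1/(2nL)$, maximize $\sum_k y_k+\sum_j(u_j-x_j)$ subject to

$$
y_k\le\tfrac12,\qquad \delta u_j\le x_j\le1-\delta u_j,\qquad 2\sum_k y_k-\sum_j w_jx_j\ge\tfrac12 .
$$

This instance is infeasible, and a node that fixes some $y_k=1$ is closed. At any other node, let $D$ be the number of unfixed $y$ variables and let $W$ be the total weight of the $x$ variables fixed to $1$.

If $D\le W$, the LP is infeasible. If $D\ge W+1$, set $y_k=1/2$ and $(x_j,u_j)=(\delta,1)$ for the unfixed variables. This point is feasible because $\delta\sum_j w_j\le1/2$, and it uniquely maximizes every term of the objective. So the node is open and all unfixed binary variables are fractional.

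At open nodes we have $L(N)=D-W+1$, by induction using (1). Branching on a $y$ variable gives children of sizes $D-W$ and $1$. Branching on an $x$ variable is worse, because its $0$-child has the same $D$ and $W$. In particular $L(I)=L$.

For item 2, take $L=2$ and all weights zero. Every branching on an $x$ variable has $Q(N,j)=4=2L(N)$. Branch on all $x$ variables and then on $y_1$.

For item 1, put $L_0=L$ and $L_i=\lfloor\varepsilon L_{i-1}\rfloor$. For $i\le r$ we have $L_i>\varepsilon^iL-1/(1-\varepsilon)\ge0$. Hence $L_0>\dots>L_r\ge1$, and $r<L\le n/2$. Partition the $x$ variables into groups $G_1,\dots,G_r$ of size at least $\lfloor n/(2r)\rfloor$. Give the variables of $G_i$ the weight $L_{i-1}-L_i$.

The tree proceeds in stages. In stage $i$, it branches on the variables of $G_i$ in order until one is set to $1$, and then it moves to stage $i+1$. If the group is exhausted or stage $r$ is completed, it continues optimally. A branching in stage $i$ has

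$$
L(N)=L_{i-1},\qquad Q(N,j)=L_{i-1}+L_i\le(1+\varepsilon)L(N).
$$

The tree is therefore $\varepsilon$-admissible. Each choice of one variable from every group determines a separate subtree, so there are at least $\prod_i|G_i|$ leaves. ∎

#### 5.1.3 Proof of Theorem 3.3

For the upper bound, expand an admissible tree one level at a time. Each of the at most $n$ levels multiplies the sum of $L(\cdot)$ over the current leaves by at most $1+\varepsilon$.

For the lower bound, we build an instance with a key variable $w$ that becomes fractional only after a number of other branchings. The tree will repeatedly lengthen this delay. Once the optimal size is large enough, it splits the problem into two copies with a shorter delay.

**The schedule.** Put $K=L-2$, $t=n-L+1$ and $L_0=L$. For $0\le i<t$, let $R_i=\lfloor(1+\varepsilon)L_i\rfloor$ and define

$$
(s_{i+1},L_{i+1})=\begin{cases}(0,\ R_i-1)&\text{if }R_i\le2K+3,\\ (1,\ \lfloor R_i/2\rfloor)&\text{otherwise.}\end{cases}
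$$

If $L_i\ge L$, then $L_i+1\le R_i\le2L_i$. By induction, $K+2\le L_i\le2K+2$ for all $i$, and $L_{i+1}\ge L_i$ whenever $s_{i+1}=0$. In both cases

$$
2^{s_{i+1}}L_{i+1}\ge R_i-1\ge(1+\varepsilon-2/L)\,L_i. \tag{2}
$$

Put $\ell_i=L_i-K-2\in\{0,\dots,K\}$.

**The instance.** The binary variables are $x_1,\dots,x_t$, $y_1,\dots,y_K$ and $w$. In $(y,w)$-space, define the points

$$
\mathbf a_k=(\tfrac12\mathbf e_k,\,0)\quad(1\le k\le K),\qquad \mathbf b_k=(\mathbf e_k,\,\tfrac12)\quad(0\le k\le K),
$$

where $\mathbf e_k$ is a unit vector and $\mathbf e_0=\mathbf 0$. For $0\le i\le t$, let *list $i$* be

$$
\mathbf a_1,\dots,\mathbf a_{\ell_i},\quad \mathbf b_0,\dots,\mathbf b_K,\quad \mathbf a_{\ell_i+1},\dots,\mathbf a_K .
$$

Introduce a continuous variable $\lambda_{i,\mathbf v}\ge0$ for each entry $\mathbf v$ of each list $i$, and write $\mu_i=\sum_{\mathbf v}\lambda_{i,\mathbf v}$. The constraints are

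$$
\sum_i\mu_i=1,\qquad (y,w)=\sum_{i,\mathbf v}\lambda_{i,\mathbf v}\mathbf v,\qquad \frac{\mu_{j-1}}2\le x_j\le\frac{\mu_{j-1}}2+s_j\sum_{i\ge j}\mu_i\quad(1\le j\le t).
$$

The objective coefficient of $\lambda_{i,\mathbf v}$ is minus the position of that entry in the concatenation of lists $0,\dots,t$. All other coefficients are zero.

Fixing a coordinate of $(y,w)$ to $0$ or $1$ forces $\lambda_{i,\mathbf v}=0$ for every $\mathbf v$ that disagrees with the fixing. Each listed point has a coordinate equal to $1/2$, so the instance is infeasible. Fixing $x_j$ to either value forces $\mu_{j-1}=0$. If $s_j=0$, then $x_j=1$ is LP infeasible.

Consider a node that fixes $x_1,\dots,x_i$ with $x_j\le s_j$, fixes no other $x$ variable, and fixes some coordinates of $(y,w)$. It is closed if no listed point agrees with these coordinates. Otherwise, let $\mathbf v$ be the first point of list $i$ that agrees. All earlier entries have weight zero, and $\lambda_{i,\mathbf v}=1$ is feasible and determines the remaining variables. This is therefore the unique LP optimum. Its fractional variables are the coordinate at which $\mathbf v$ equals $1/2$ and, if $i<t$, the variable $x_{i+1}$.

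**Optimal sizes.** Among these nodes, consider the following three types, with proposed values $h$.

| Type | Fixed coordinates of $(y,w)$ | $h$ |
|---|---|---|
| $A(i,k)$, $0\le k\le K$ | $y_1=\dots=y_k=0$ | $K+2-k+\max\{\ell_i-k,0\}$ |
| $B(i,k)$, $1\le k\le K$ | $y_1=\dots=y_{k-1}=0$, $y_k=1$ | $2$ |
| $C(i,k)$, $0\le k\le K$ | $y_1=\dots=y_k=0$, $w=0$ | $K+1-k$ |

All of them are open except $C(i,K)$. Set $h=1$ at closed nodes. Branching on the fractional coordinate of $(y,w)$ has the following effect.

- At $A(i,k)$ with $k<\ell_i$, the variable is $y_{k+1}$ and the children are $A(i,k+1)$ and $B(i,k+1)$.
- At $A(i,k)$ with $k\ge\ell_i$, the variable is $w$ and the children are $C(i,k)$ and a closed node.
- At $B(i,k)$, the variable is $w$ and both children are closed.
- At $C(i,k)$ with $k<K$, the variable is $y_{k+1}$ and the children are $C(i,k+1)$ and a closed node.

In each case, the $h$-values of the children add up to that of the parent.

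Branching on $x_{i+1}$ replaces $i$ by $i+1$. It gives two nodes of the same type if $s_{i+1}=1$, and otherwise one such node and one closed node. We check that the children's $h$-values then add up to more than the parent's. This is immediate for types $B$ and $C$. For type $A$ with $s_{i+1}=0$, it follows from $\ell_{i+1}\ge\ell_i$. For type $A$ with $s_{i+1}=1$, the sum is at least $2(K+2-k)$, while the parent's value is at most $2K+2-2k$.

The root is $A(0,0)$, so these types include all reachable open nodes, and $h$ satisfies (1) on them. Hence $L(\cdot)=h<2L$ there. In particular $L(A(i,0))=L_i$.

**The large tree.** Branch on $x_1,\dots,x_t$ in order, and then continue optimally. At $A(i,0)$ with $i<t$, the value of $Q$ is $1+L_{i+1}=R_i$ or $2L_{i+1}\le R_i$. So the tree is $\varepsilon$-admissible. It has $2^{s_1+\dots+s_t}$ nodes of type $A(t,0)$, each with $L_t$ leaves below it. Multiplying the inequalities (2) gives

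$$
|\mathcal T|\ge2^{s_1+\dots+s_t}L_t\ge L\,(1+\varepsilon-2/L)^t. \qquad∎
$$

### 5.2 Proofs for Lookahead and Planning

For Theorem 4.1, write $\Lambda=\log\log L+\log(1/\varepsilon)$ and $r^*=\log L/\Lambda$. The hypotheses give $\Lambda\to\infty$, $\Lambda=o(\log n)$ and $r^*\to\infty$. We take $n$ sufficiently large throughout.

#### 5.2.1 Proof of the Upper Bound in Theorem 4.1

The algorithm accepts any branching that has a very easy child and searches exhaustively over $k$ other branchings. Set

$$
\rho=1+\varepsilon,\qquad k=\left\lceil\frac{\log L}{\Lambda^2}\right\rceil,\qquad \gamma=\frac{k}{3\varepsilon\rho},\qquad p=\max\left\{2,\frac{\log(5kn\rho/\varepsilon)}{\log\gamma}\right\}.
$$

Since $k/\varepsilon\ge e^\Lambda/\Lambda^2$, we have $\log\gamma\ge(1-o(1))\Lambda$. Thus $\gamma>1$ and $p\le(1+o(1))\log n/\Lambda$. Also $k=o(r^*)$.

**Expanding an open node $N$.** Put $\tau=3\varepsilon\widehat L(N)/k$. Call an extension $M$ of $N$ *settled* if it is closed or $\widehat L(M)\le\rho\tau=\widehat L(N)/\gamma$. The node $N$ itself is unsettled, and every unsettled node has $L(M)>\tau$.

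To *propagate* from a node, repeat the following step while the current node is unsettled and some variable gives it a settled child. Branch on the first such variable, leave a settled child as a leaf, and move to the other child. Propagation uses at most $n$ branchings and $O(n^2)$ queries. Only its last node can be an unsettled leaf. In that case, no branching at that node has a settled child.

For each sequence $(j_1,\dots,j_k)\in[n]^k$, build a partial tree as follows.

1. Propagate from $N$.
2. For $i=1,\dots,k$, as long as an unsettled leaf exists, branch on $j_i$ at the leftmost one and propagate from both children. Discard the sequence if $j_i$ is already fixed there.

Such a partial tree has at most $1+k+(2k+1)n\le5kn$ leaves. Keep one that minimizes

$$
\Phi=\sum_{\text{open leaves }M}\widehat L(M)^p .
$$

The expansion uses $O(kn^{k+2})$ queries.

**Claim.** *The selected partial tree satisfies $\Phi\le\widehat L(N)^p$.*

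It suffices to prove this for a sequence in which each $j_i$ is optimal in (1) at the leaf where it is used. Let $S$ be the set of starting nodes of those propagations whose last node is still a leaf. Initially $S=\{N\}$.

Each iteration of step 2 replaces some $M_0\in S$ by the two children of the last node $M$ of its propagation. Their optimal sizes add up to $L(M)\le L(M_0)$, by Lemma 2.1. Both children are unsettled, so both sizes exceed $\tau$. Hence $\sum_{M\in S}L(M)\le L(N)$ throughout.

Suppose an unsettled leaf remains at the end. Then all $k$ iterations took place and $|S|=k+1$. Every $M\in S$ therefore satisfies

$$
L(M)\le L(N)-k\tau\le(1-3\varepsilon)L(N)\le\rho^{-3}L(N).
$$

The unsettled leaves extend distinct members of $S$. By Lemma 2.1 and $p\ge2$, they contribute to $\Phi$ at most

$$
\rho^p\bigl(\rho^{-3}L(N)\bigr)^{p-1}L(N)=\rho^{3-2p}L(N)^p\le\rho^{-1}\widehat L(N)^p .
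$$

The settled open leaves contribute at most $5kn\gamma^{-p}\widehat L(N)^p\le(\varepsilon/\rho)\widehat L(N)^p$. Adding the two bounds proves the claim.

**The full algorithm.** Start at the root and, in each round, expand all open leaves. Every expansion branches at least once, so there are at most $n$ rounds. By the claim, the sum of $\widehat L^p$ over the open leaves never increases. Each round therefore has at most $(\rho L)^p$ expansions. The total number of queries is

$$
O\bigl(kn^{k+3}(\rho L)^p\bigr)\le n^{(1+o(1))r^*}. \qquad∎
$$

#### 5.2.2 The Instance Family

Let $\varphi$ be a monotone Boolean function on subsets of $[n]$ with $\varphi([n])=1$. Let $\kappa(F)$ be the least number of elements that must be added to $F$ to make $\varphi$ true.

A linear system in $u\in[0,1]^n$, possibly with auxiliary continuous variables, *represents* $\varphi$ if two conditions hold for every $F$:

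- If $\varphi(F)=1$, no solution has $u_j=0$ for all $j\in F$.
- If $\varphi(F)=0$, the indicator vector of $[n]\setminus F$ extends to a solution.

**Definition 5.2.** Let $1\le r\le m\le n$ and $\delta=1/(2n)$. The instance $I(\varphi,m,r)$ has variables $x\in\{0,1\}^n$ and $u\in[0,1]^n$. It maximizes $\sum_j(u_j-x_j)$ subject to a system representing $\varphi$ and

$$
\delta u_j\le x_j\le1-\delta u_j,\qquad \sum_jx_j\le r-\tfrac12,\qquad \sum_ju_j\ge n-m+1 .
$$

For a node, let $F$ be its set of fixed variables and let $a$ be the number fixed to $1$. Write $f(q,s)=\sum_{i=0}^s\binom qi$. We use the standard bounds $\binom mr\ge(m/r)^r$ and, for $d\ge r$, $f(d,r)\le(ed/r)^r$.

**Lemma 5.3.**

1. *A node is open exactly when $a<r$, $|F|<m$ and $\varphi(F)=0$. Every LP optimum at an open node has $(x_j,u_j)=(\delta,1)$ for all $j\notin F$.*
2. *At an open node, $L(N)=f(\min\{\kappa(F),m-|F|\},\,r-a)$.*
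3. *If every leaf of a tree has $a\ge r$ or $|F|\ge m$, the tree has at least $\binom mr$ leaves.*
4. *For integers $d\ge1$, $0\le h\le d$, $b\ge0$ and $0\le s\le r$ with $hr/d\le\varepsilon/(1+\varepsilon)$,*

$$
f(\min\{d-h,b\},s)\le f(\min\{d,b\},s)\le(1+\varepsilon)f(\min\{d-h,b\},s).
$$

*Proof.* (1) Fixing $x_j$ forces $u_j=0$. So the LP is infeasible if any of the three conditions fails, and in particular the instance is infeasible. If all three hold, the stated point is feasible and uniquely maximizes each term $u_j-x_j$.

(2) Put $q=\min\{\kappa(F),m-|F|\}$ and $s=r-a$. A branching creates children with parameters $(q',s)$ and $(q',s-1)$, where $q'\in\{q-1,q\}$. A variable from a smallest completion of $F$ gives $q'=q-1$. A child is closed exactly when one of its parameters is zero, and then $f=1$. Now use (1), the identity $f(q,s)=f(q-1,s)+f(q-1,s-1)$, and the monotonicity of $f$ in $q$.

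(3) Take a binary string of length $m$ with exactly $r$ ones, and follow it from the root up to its last one. The earlier nodes on this path have $a<r$ and $|F|<m$, so they are not leaves. The final node is closed, so it is a leaf. Different strings reach different leaves.

(4) The first inequality is clear, and so is the second if $b\le d-h$. For $i\le\min\{r,d\}$, a random $i$-subset of $[d]$ meets a given $h$-subset with probability at most $hr/d$. Hence $\binom{d-h}i\ge\binom di/(1+\varepsilon)$. Summing over $i$ gives $f(d,s)\le(1+\varepsilon)f(d-h,s)$, which settles the case $b>d-h$. ∎

By item 1, the two branching conventions coincide on this family.

#### 5.2.3 Proof of the Lower Bound in Theorem 4.1

Put $\omega=\lceil\Lambda\rceil$, $g=\lceil1+1/\varepsilon\rceil$ and $B=e\omega g\log L$. Define

$$
r=\left\lfloor\frac{\log L}{\log B}\right\rfloor,\qquad h=\omega r,\qquad d=ghr,\qquad m=\left\lfloor\frac{n^{1-1/\omega}}{d}\right\rfloor .
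$$

Then $\log B=(1+o(1))\Lambda$, so $r=(1-o(1))r^*$. Also $d=n^{o(1)}$, $m=n^{1-o(1)}$ and $r\le h<d<m$.

For a $d$-subset $H\subseteq[n]$, let $\varphi_H(F)=1$ exactly when $H\subseteq F$. The single inequality $\sum_{j\in H}u_j\ge1$ represents this function, and $\kappa(F)=d-|F\cap H|$. Let $I_H=I(\varphi_H,m,r)$. Since $r\le\log L$, Lemma 5.3(2) gives

$$
L(I_H)=f(d,r)\le(e\omega gr)^r\le B^r\le L .
$$

Call a node *revealing* if $|F|<m$ and $|F\cap H|\ge h$. A node that is not revealing is open exactly when $a<r$ and $|F|<m$. At open nodes that are not revealing, define

$$
\widehat L(N)=f(\min\{d,m-|F|\},\,r-a), \tag{3}
$$

and put $\widehat L=L$ at all other nodes. This is an $\varepsilon$-estimator by Lemma 5.3(4), because $hr/d=1/g\le\varepsilon/(1+\varepsilon)$. By Lemma 5.3(1), the entire answer at a node that is not revealing is given by a rule that does not involve $H$. Call this rule the *default answer*.

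Choose $H$ uniformly at random. A fixed node is revealing with probability at most

$$
\binom mh\left(\frac dn\right)^h\le\left(\frac{md}n\right)^h\le n^{-h/\omega}=n^{-r}.
$$

Consider a deterministic algorithm with fewer than $\binom mr$ queries, and run it with default answers. The resulting list of queries does not depend on $H$. It contains a revealing node with probability at most $(m/n)^r=o(1)$.

If it contains none, it is also the list of queries made on $I_H$. Every closed node in the list then has $a\ge r$ or $|F|\ge m$. By Lemma 5.3(3), the list is too short to contain a tree. The algorithm therefore finishes with probability $o(1)$.

Averaging over the random choices of a randomized algorithm gives a set $H$ on which it also finishes with probability $o(1)$. Thus

$$
C(n,L,\varepsilon)\ge\binom mr\ge(m/r)^r=n^{(1-o(1))r^*}. \qquad∎
$$

#### 5.2.4 Proof of Theorem 4.3

We use the following result of Dinur and Safra [6]; see also [1]. Given a monotone formula of size $\sigma$, it is NP-hard to approximate the minimum number of true variables in a satisfying assignment within a factor $2^{(\log\sigma)^{1-o(1)}}$. We derive an $O(\log^3\sigma)$-approximation in quasi-polynomial time from the assumed algorithm.

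**Representing a formula.** Let $\varphi$ be a monotone formula of size $\sigma$ in $n\le\sigma$ variables, with gates of fan-in two, and let $\kappa$ refer to $\varphi$. For $G\subseteq[n]$, obtain $\varphi_G$ by replacing the variables in $G$ by the constant true.

Introduce a variable $v_g\in[0,1]$ for each gate or leaf $g$ of $\varphi_G$, with these constraints:

- $v_g=u_j$ at a leaf labelled $j$, and $v_g=0$ at a constant true leaf;
- $v_g\le v_{g'}+v_{g''}$ if $g=g'\wedge g''$;
- $v_g\le v_{g'}$ and $v_g\le v_{g''}$ if $g=g'\vee g''$;
- $v_g=1$ at the output.

If $u$ vanishes on $F$, induction gives $v_g=0$ at every gate that is true under $F$. If $\varphi_G(F)=0$ and $u$ is the indicator vector of $[n]\setminus F$, the indicator of the false gates is a solution. So the system represents $\varphi_G$.

For some constant $\beta$, all instances $I(\varphi_G,m,r)$ have encoding length at most $\sigma^\beta$. Put

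$$
r=\lfloor\beta c\log_2\sigma\rfloor+1,\qquad \eta=\frac{\varepsilon}{(1+\varepsilon)r}.
$$

**Claim.** *Given $G\subseteq[n]$ and $d\in[n]$, one can list in quasi-polynomial time sets $F$ of size less than $m=6\max\{d,r\}$ with the following property. If $d=\kappa(G)$, then some listed set satisfies $\kappa(G\cup F)\le(1-\eta)d$.*

If $m>n$, list $[n]$. Otherwise, run the assumed algorithm on $I=I(\varphi_G,m,r)$. Allow it the time guaranteed when $L(I)=f(d,r)\le(n+1)^r$, which is quasi-polynomial in $\sigma$. Answer its queries by $1$ at closed nodes and by formula (3) at open nodes. List every set of size less than $m$ that is the fixed set of a queried node or of a leaf of the output tree, if there is one.

Suppose that $d=\kappa(G)$ and that no listed set has the required property. By Lemma 5.3(2), $L(I)=f(d,r)$. Every queried open node has $(1-\eta)d<\kappa(G\cup F)\le d$. By Lemma 5.3(4), all answers then agree with an $\varepsilon$-estimator. The algorithm therefore halts in time, and the number of leaves of its tree is at most

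$$
\langle I\rangle^cf(d,r)<2^r\left(\frac{e\max\{d,r\}}r\right)^r\le\binom mr .
$$

By Lemma 5.3(3), some leaf has $a<r$ and $|F|<m$. This leaf is closed, so $\kappa(G\cup F)=0$. Its fixed set was listed, a contradiction. This proves the claim.

**The approximation algorithm.** Start with the family $\{\emptyset\}$ and perform $D=\lceil\eta^{-1}\log n\rceil+1=O(\log^2\sigma)$ rounds. In each round, add $G\cup F$ for every $G$ in the family, every $d\in[n]$, and every $F$ listed for $(G,d)$. Output a smallest satisfying set in the final family. The total time is quasi-polynomial.

By the claim, some sequence of choices multiplies $\kappa$ by at most $1-\eta$ in every round until it reaches zero. This happens within $D$ rounds. Each of these choices adds fewer than $6\max\{\kappa(\emptyset),r\}$ elements. The output therefore has size at most $6Dr\,\kappa(\emptyset)=O(\log^3\sigma)\,\kappa(\emptyset)$. ∎

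## 6 Conclusion and Discussion

Training on tree size does not by itself remove the instability found in [4]. Under the usual restriction to fractional variables, greedy branching can turn any fixed relative error into an exponentially large tree. When every unfixed variable is a candidate, optimal subtree size is monotone, and inverse polynomial error gives a tree polynomial in the optimum. In the query model, no amount of planning achieves a polynomial guarantee with less accuracy.

These are worst case statements, but they suggest two choices worth testing. One is to let a learned policy branch on variables that are integral in the LP solution, which improves stability in addition to the known gain in optimal tree size [5]. The other is to compare lookahead trees by a power sum of their predicted leaf sizes, as the algorithm of Section 5.2.1 does.

Several questions are not settled here. For algorithms that read the instance, Theorem 4.3 excludes trees of size $\langle I\rangle^cL(I)$, but it does not exclude size $(\langle I\rangle L(I))^c$. Our upper bound for planning uses unrestricted branching, and we do not determine the query complexity when the final tree must branch only on fractional variables. It would also be useful to have comparable bounds for learned cut selection.

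## References

1. M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66 (2001).
2. M. Alekhnovich, A. Razborov. Resolution is not automatizable unless W[P] is tractable. *SIAM J. Comput.* 38 (2008).
3. P. Beame, T. Pitassi. Simplified and improved resolution lower bounds. *FOCS* (1996).
4. H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249 (2026).
5. S. S. Dey, Y. Dubey, M. Molinaro, P. Shah. A theoretical and computational analysis of full strong-branching. *Math. Program.* (2024). arXiv:2110.10754.
6. I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.* 89 (2004).
7. A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inform. and Comput.* 82 (1989).
8. M. Etheve, Z. Alès, C. Bissuel, O. Juan, S. Kedad-Sidhoum. Reinforcement learning for variable selection in a branch and bound algorithm. *CPAIOR* (2020). arXiv:2005.10026.
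9. M. Gläser, M. E. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Math. Program.* (2024).
10. N. Gravin, N. Immorlica, B. Lucier, E. Pountourakis. Procrastination with variable present bias. *EC* (2016).
11. T. Horel, Y. Singer. Maximization of approximately submodular functions. *NeurIPS* (2016).
12. J. Kleinberg, S. Oren. Time-inconsistent planning: a computational problem in behavioral economics. *EC* (2014).
13. P. Le Bodic, G. Nemhauser. An abstract model for branching and its application to mixed integer programming. *Math. Program.* 166 (2017).
14. L. Scavuzzo et al. Learning to branch with tree MDPs. *NeurIPS* (2022).
15. P. Shah, S. S. Dey, M. Molinaro. Non-monotonicity of branching rules with respect to linear relaxations. *INFORMS J. Comput.* (2025).
16. S. Singh, R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16 (1994).
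17. P. Strang, Z. Alès, C. Bissuel, O. Juan, S. Kedad-Sidhoum, E. Rachelson. A Markov decision process for variable selection in branch & bound. *NeurIPS* (2025). arXiv:2510.19348.
18. P. Strang, Z. Alès, C. Bissuel, O. Juan, S. Kedad-Sidhoum, E. Rachelson. Planning in branch-and-bound: model-based reinforcement learning for exact combinatorial optimization. arXiv:2511.09219 (2025).
19. Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40 (2011).
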